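\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Generic smooth preferences have finitely many\\ Walrasian equilibria at every endowment}
\end{center}
\begin{center}
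Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider exchange economies with $\ell\geq2$ goods and $m\geq2$ consumers whose utility functions satisfy the usual monotonicity, curvature and boundary conditions. We show that, for an open and dense set of $C^\infty$ utility profiles in the Whitney topology, every endowment has finitely many Walrasian equilibria. Critical endowments are included, and neither prices nor endowments are confined to a compact set. We then determine what remains of this result for utilities of class $C^k$ with $2\leq k<\infty$. Finiteness at every endowment is a residual property if and only if $k\geq\ell m+2$, and it never holds on an open and dense set.

We also remove the openness hypothesis from the finiteness theorems of Castro and Gothen. In the Whitney $C^\infty$ topology, finiteness holds on an open and dense subset of the space of all aggregate excess demands of smooth economies, and also of the subspace of critical ones.
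\end{abstract}

\noindent{\em Keywords:} general equilibrium, determinacy, critical economies, genericity, Whitney topology

\vspace{.3cm}

\noindent{\em JEL classification:} C02, C62, D50

\section{Introduction}

We prove that, for an open and dense set of smooth utility profiles, an exchange economy has finitely many Walrasian equilibria whatever the endowments are. Utilities are assumed to satisfy the standard conditions of Debreu \cite{D72} and carry the Whitney topology. For such a profile, and for all nearby ones, no change in the size or distribution of resources can produce infinitely many equilibria.

The question goes back to Debreu \cite{D70}, who obtains finiteness outside a closed null set of endowments. The exceptional, or critical, endowments cannot in general be removed by perturbing preferences, since a path of endowments along which the number of equilibria changes must meet one. Finiteness beyond regular economies is studied by Allen \cite{Allen}\footnote{We know this working paper only through later accounts.} and by Mas-Colell and Nachbar \cite{MN}. The latter show that each member of a generic finite-dimensional family of economies has finitely many critical equilibria. The idea of treating a whole family at once by transversality belongs to this literature. Castro {\em et al.} \cite{CDG13} use maps of finite singularity type to prove generic finiteness, also among critical economies, for aggregate excess demand functions (AEDs) on a trimmed price simplex.

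The work closest to ours is that of Castro and Gothen \cite{CG}, who pass to the open simplex and the Whitney topology. Their Theorems~4.2 and~4.3 give finiteness on an open and dense part of any set of AEDs, or of critical AEDs, which is open in the space of proper maps. They construct one open set of AEDs from Cobb--Douglas consumers and leave the general case unresolved.

We improve on this in two ways. First, we remove the openness hypothesis (Theorem~\ref{thm:AED}). Second, an AED describes a single endowment, whereas our main result covers all endowments with one open and dense set of utility profiles (Theorem~\ref{thm:main}). No consumers are added to the economy. If a residual set is enough, it suffices to perturb one consumer, the others having arbitrary smooth preferences (Theorem~\ref{thm:one}).

We also find exactly how much differentiability is needed. Suppose that there are $\ell\geq2$ goods and $m\geq2$ consumers, with utilities of class $C^k$, $k\geq2$. The profiles with finitely many equilibria at every endowment form a residual set if and only if $k\geq\ell m+2$. They contain an open and dense set if and only if $k=\infty$ (Corollary~\ref{cor:all}). Thus the distinction between the two notions of genericity, stressed in \cite{CG}, changes the answer in this problem.

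There are two obstacles. An individual excess demand is proportional to a gradient (see Chiappori and Ekeland \cite{CE}), so it cannot be perturbed freely. We deal with this by a version, for gradient perturbations, of Tougeron's theorem that zeros of infinite multiplicity have infinite codimension \cite{T}. The more serious obstacle is that the bundle of one consumer may stay fixed while that of another leaves every compact set. The usual openness of transversality conditions then fails. We overcome this by approximating indirect utilities with functions whose jets lie in semialgebraic sets of dimension independent of the order of the jet.

Section~\ref{sec:prelim} sets up the model and estimates the size of the set of degenerate equilibria. Section~\ref{sec:tame} gives the approximation result. The finiteness theorems are in Section~\ref{sec:finite}, and Section~\ref{sec:limits} contains the counterexamples for finite $k$. We close with some open questions.

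\section{Preliminaries and degenerate equilibria}
\label{sec:prelim}

There are $\ell\geq2$ goods and $m\geq2$ consumers. Put $n=\ell-1$, $X=\R^\ell_{++}$ and $\one=(1,\dots,1)$, and write $\bar x$ for the first $n$ coordinates of $x\in\R^\ell$. Prices are normalised as $p=(q,1)$ with $q\in Q=\R^n_{++}$, a copy of the open price simplex. Price--wealth pairs $(q,w)$ form the open set $M=Q\times\R_{++}\subset\R^\ell$. The set of endowments is
\[
\Omega=\Big\{\omega\in(\R^\ell_+\setminus\{0\})^m:\ \sum_h\omega_h\gg0\Big\}.
\]
It is a countable union of compact sets.

Smooth means $C^\infty$. The jet $j^rg(x)$ is the Taylor polynomial of order $r$ of $y\mapsto g(x+y)$. For finite $k$, the Whitney $C^k$ topology is generated by the sets $\{g:(x,j^kg(x))\in U\text{ for all }x\}$ with $U$ open. Equivalently, basic neighbourhoods of $g$ are given by $|j^k(g'-g)|<\delta$, where $\delta$ is a positive continuous function. The Whitney $C^\infty$ topology is generated by all of these. A set is residual if it contains a countable intersection of open and dense sets.

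We use the following standard facts \cite{H,Mather}. These function spaces are Baire spaces in which smooth maps are dense. Diffeomorphisms form an open set, on which inversion is continuous. Composition is continuous when the inner map is proper.

We also use basic semialgebraic geometry \cite{BCR}. Sets defined by polynomial inequalities and quantifiers are semialgebraic, and each is a finite union of smooth manifolds. Dimension does not increase under closure or semialgebraic maps. The dimension of a set is at most that of its projection plus the largest dimension of a fibre.

For $2\leq k\leq\infty$, let $\cU^k$ be the space of $u\in C^k(X)$ such that, for all $x\in X$,
\begin{itemize}
\item[(U1)] $Du(x)\gg0$;
\item[(U2)] $D^2u(x)$ is negative definite on $\ker Du(x)$;
\item[(U3)] $\{x'\in X:u(x')\geq u(x)\}$ is closed in $\R^\ell$.
\end{itemize}
The demand $f:M\to X$ of such a consumer is characterised by the first order conditions and is a $C^{k-1}$ diffeomorphism \cite{D72,MC}. Its inverse sends $x$ to $(q,p\cdot x)$, where $p=Du(x)/\partial_\ell u(x)$. The indirect utility $v=u\circ f$ satisfies
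\begin{equation}\label{eq:roy}
Dv=(\partial_\ell u\circ f)\,(-\bar f,1),
\end{equation}
and so is of class $C^k$.

\begin{lemma}\label{lem:dual}
The set $\cU^k$ is open in $C^k(X)$. The map $u\mapsto v$ is a homeomorphism from $\cU^k$ onto an open set $\cV^k\subset C^k(M)$, and $\cV^k=\cV^2\cap C^k(M)$.
\end{lemma}

\begin{proof}
Conditions (U1) and (U2) are open. Let $a=\inf u$ and suppose that $|u'-u|<\min\{1,(u-a)/2\}$. For each $x^0\in X$ we then have
\begin{equation}\label{eq:level}
u'(x)\geq u'(x^0)\ \Longrightarrow\ u(x)\geq c,
\end{equation}
where $c=u(x^0)-2$ if $a=-\infty$, and $c=a+(u(x^0)-a)/3$ otherwise. Since $c>a$, the set $\{u\geq c\}$ is closed in $\R^\ell$. Hence $u'$ satisfies (U3).

The description of $f^{-1}$ and \eqref{eq:roy} show that $u\mapsto v$ is continuous. Conversely, for $v'$ near $v$ define $f'$ by $\bar f'=-\nabla_qv'/\partial_wv'$ and $p\cdot f'=w$. It is close to $f$ in the Whitney $C^{k-1}$ topology, hence a diffeomorphism onto $X$. Put $u'=v'\circ f'^{-1}$. From $dv'=\partial_wv'\,(dw-\bar f'\cdot dq)=\partial_wv'\;p\cdot df'$ we get
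\[
Du'=(\partial_wv'\;p)\circ f'^{-1}.
\]
Thus $u'$ is of class $C^k$ and depends continuously on $v'$. It lies in $\cU^k$, and the first order conditions show that its demand is $f'$ and its indirect utility is $v'$. The same formulas give the last assertion.
\end{proof}

We therefore describe a profile either by $(u_1,\dots,u_m)$ or by $(v_1,\dots,v_m)$. By Walras' law we may omit the last good. By \eqref{eq:roy} the AED is then
\begin{equation}\label{eq:z}
z(q,\omega)=-\sum_{h=1}^m\frac{\nabla_q\,[v_h(q,p\cdot\omega_h)]}{\Lambda_h},
\qquad \Lambda_h=\partial_wv_h(q,p\cdot\omega_h)>0.
\end{equation}
The equilibria of $\omega$ are the zeros of $z(\cdot,\omega):Q\to\R^n$. Our object of study is
\[
\cF^k=\{u\in(\cU^k)^m:\ \text{every $\omega\in\Omega$ has finitely many equilibria}\}.
\]
Suppose that we add to $v_h$ a function which, near $(q,p\cdot\omega_h)$, equals a function $V$ of prices alone. Near $q$ this leaves $\Lambda_h$ unchanged, and
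\begin{equation}\label{eq:pert}
\Lambda_hz\quad\text{becomes}\quad\Lambda_hz-\nabla V.
\end{equation}

\begin{lemma}\label{lem:compact}
Let $u\in(\cU^k)^m$ and let $K\subset\Omega$ be compact. There is a compact subset of $Q$ containing all equilibria of all $\omega\in K$, for all profiles $u'$ in a neighbourhood of $u$.
\end{lemma}

\begin{proof}
Choose $\delta,R>0$ with $\delta\one\leq\sum_h\omega_h\leq R\one$ on $K$. At any prices, some consumer $h$ can afford $x^0=(\delta/m)\one$. In equilibrium this consumer's bundle $x$ satisfies $x\leq R\one$ and $u'_h(x)\geq u'_h(x^0)$. By \eqref{eq:level} it lies in a fixed compact subset of $X$. Finally, $p$ is proportional to $Du'_h(x)$, which is uniformly close to $Du_h(x)\gg0$ on that set.
\end{proof}

In particular, an endowment has finitely many equilibria as soon as they are all isolated. We now give a condition on jets which ensures this.

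The multiplicity of a smooth map $F:\R^n\to\R^n$ at a point is $\dim\mathcal E/(F)$, where $\mathcal E$ is the ring of smooth germs at the point and $(F)$ is the ideal generated by the components of $F$; see \cite[\S5]{AGV}. It is $0$ away from the zeros and $1$ at a regular zero. Zeros of finite multiplicity are isolated. Let $\mathfrak m$ be the maximal ideal of $\mathcal E$. By Nakayama's lemma, the multiplicity is at most $N$ if and only if $\dim\mathcal E/((F)+\mathfrak m^{N+1})\leq N$. This is an open condition on the $N$-jet of $F$.

\begin{definition}
Let $\cP_r$ be the space of real polynomial maps $\R^n\to\R^n$ of degree at most $r$. For $r\geq1$, the set of \emph{degenerate} $r$-jets is
\[
D_r=\Big\{P\in\cP_r:\ \liminf_{y\to0,\ y\in\CC^n\setminus\{0\}}|P(y)|/|y|^r=0\Big\}.
\]
\end{definition}

Conditions of this kind come from the theory of sufficiency of jets \cite{Kuo}. The set $D_r$ is semialgebraic. Membership in it is unaffected if we multiply by a polynomial which is nonzero at $0$ and truncate at degree $r$.

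\begin{lemma}\label{lem:isolated}
Let $F$ be of class $C^r$, with $F(q)=0$ and $j^rF(q)\notin D_r$. Then there is $c>0$ such that
\begin{equation}\label{eq:loj}
|F(q')|\geq c\,|q'-q|^r\quad\text{for all $q'$ near $q$.}
\end{equation}
If $F$ is smooth, its multiplicity at $q$ is at most $r^n$.
\end{lemma}

\begin{proof}
The inequality follows from Taylor's formula. The origin is an isolated complex zero of $P=j^rF(q)$, of multiplicity at most $N=r^n$ by B\'ezout's theorem. If $F$ is smooth, $P'=j^NF(q)$ satisfies $|P'-P|<|P|$ on all small complex spheres. By Rouch\'e's theorem it has the same multiplicity as $P$. Having multiplicity at most $N$ depends only on the $N$-jet.
\end{proof}

\begin{lemma}\label{lem:gradient}
Let $1\leq s\leq r$ and $P\in\cP_r$. Let $H$ be the space of real polynomials on $\R^n$ spanned by the monomials of degrees $s+1,\dots,r+1$. Then $\{V\in H:P+\nabla V\in D_r\}$ has codimension at least $r-s+1$ in $H$.
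\end{lemma}

\begin{proof}
Put $N=r-s+1$. The set in question is the union of the semialgebraic sets $B_1,\dots,B_n$, where $B_i$ is defined by taking the lower limit within the cone $|y_i|=\max_j|y_j|$. By symmetry we need only consider $B_1$.

Write $y=(t,\eta)$ with $t=y_1$. Let $L\subset H$ consist of the polynomials $W=a(t)+\eta\cdot b(t)$, where $a(0)=0$, and $a'$ and the components of $b$ are combinations of $t^s,\dots,t^r$. Then $\dim L=nN$ and
\[
\nabla W=\big(a'(t)+\eta\cdot b'(t),\ b(t)\big).
\]
It suffices to show that $B_1$ meets each coset of $L$ in dimension at most $(n-1)N$. After changing $P$, we may take the coset to be $L$.

Given $t\in\CC\setminus\{0\}$ and $\eta^1,\dots,\eta^N\in\CC^{n-1}$, there is exactly one $W$ in the complexification $L_\CC$ such that
\begin{equation}\label{eq:interp}
(P+\nabla W)(jt,\eta^j)=0,\qquad j=1,\dots,N.
\end{equation}
Indeed, the matrix $(j^d)_{1\leq j\leq N,\ s\leq d\leq r}$ is invertible, so these equations determine first $b$ and then $a'$. The solution is polynomial in $t$, $1/t$ and the $\eta^j$. Let $Z\subset\CC\times L_\CC$ be the Zariski closure of the set of pairs $(t,W)$ so obtained. It is irreducible, has dimension at most $1+(n-1)N$, and is not contained in $\{t=0\}$. Hence $Z_0=\{W:(0,W)\in Z\}$ has complex dimension at most $(n-1)N$, and its real points have real dimension at most $(n-1)N$. We show that $B_1\cap L\subset Z_0$.

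Let $W\in B_1\cap L$ and $F=P+\nabla W$. The origin lies in the closure of
\[
\{(y,\epsilon)\in\CC^n\times\R:\ 0<|y_1|=\max_j|y_j|,\ |F(y)|\leq\epsilon|y|^r\}.
\]
By the curve selection lemma it can be reached along a real analytic arc in this set. The $y$-component of the arc extends to a holomorphic germ $\gamma:(\CC,0)\to(\CC^n,0)$. If $\gamma_1$ vanishes to order $\nu$, then all components of $\gamma$ vanish to order at least $\nu$, and $F\circ\gamma$ vanishes to order greater than $\nu r$. Since $\gamma_1$ is an open map, for every small $t$ we obtain $\eta(t)$ with
\[
\eta(t)=O(|t|),\qquad F(t,\eta(t))=o(|t|^r).
\]
Let $W_t$ solve \eqref{eq:interp} with $\eta^j=\eta(jt)$, and write $W_t-W=\tilde a+\eta\cdot\tilde b$. Then $\tilde b(jt)=o(|t|^r)$ for $j=1,\dots,N$, so the coefficient of degree $d$ in $\tilde b$ is $o(|t|^{r-d})$. It follows that $\eta(jt)\cdot\tilde b'(jt)=o(|t|^r)$, and hence that $\tilde a'(jt)=o(|t|^r)$. The coefficients of $\tilde a'$ therefore satisfy the same estimate as those of $\tilde b$. Thus $(t,W_t)\to(0,W)$, and $W\in Z_0$.
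\end{proof}

We now express this in terms of indirect utilities. Fix $r\geq1$ and let $E$ be the space of polynomials of degree at most $r+1$ on $\R^\ell=\R^n\times\R$, with variables $(y,y_0)$. Let $E_+=\{T\in E:\partial_{y_0}T(0)>0\}$. For $T\in E_+$, let $\zeta(T)\in\cP_r$ be the $r$-jet at $0$ of $-\nabla_yT(y,0)/\partial_{y_0}T(y,0)$. Put
\[
\Sigma_r=\Big\{(T_1,\dots,T_m)\in E_+^m:\ \sum_h\zeta(T_h)\in D_r\Big\}.
\]
For a $C^{r+1}$ profile $v$, let $T^v_h(q,\omega)\in E_+$ be the $(r+1)$-jet at $0$ of
\[
(y,y_0)\mapsto v_h(q+y,\ p\cdot\omega_h+y\cdot\bar\omega_h+y_0),
\]
and let $T^v=(T_1^v,\dots,T_m^v)$. By \eqref{eq:z}, the $r$-jet of $z(\cdot,\omega)$ at $q$ is degenerate exactly when $T^v(q,\omega)\in\Sigma_r$.

\begin{proposition}\label{prop:codim}
The set $\Sigma_r$ is semialgebraic. For fixed $T_2,\dots,T_m$, its slice has codimension at least $n+r$ in $E$. Consequently $\Sigma_r$ has codimension at least $n+r$ in $E^m$.
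\end{proposition}

\begin{proof}
The map $\zeta$ is rational, so $\Sigma_r$ is semialgebraic. Fix $T_2,\dots,T_m$ and all the terms of $T_1$ which involve $y_0$. What remains free is $V(y)=T_1(y,0)$. After multiplication by $-\partial_{y_0}T_1(y,0)$, the condition defining $\Sigma_r$ reads $P+\nabla V\in D_r$ for a fixed $P$. It forces $\nabla V(0)=-P(0)$, which accounts for codimension $n$. Lemma~\ref{lem:gradient} with $s=1$ gives a further $r$.
\end{proof}

\section{Going beyond compact sets}
\label{sec:tame}

Transversality arguments show that the bad perturbations in a finite-dimensional family form a null set. When endowments range over a non-compact set, this null set need not be nowhere dense. A semialgebraic set of positive codimension, however, is always nowhere dense. The following notion allows us to take advantage of this.

\begin{definition}
A family of smooth functions on open subsets of $\R^\ell$ is \emph{tame}, with constant $c\in\mathbb N$, if the following holds for every $N$: the pairs $(\xi,j^Ng(\xi))$, with $g$ in the family and $\xi$ in its domain, lie in a semialgebraic set of dimension at most $c$. A function is tame if the family consisting of it alone is tame.
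\end{definition}

The point is that $c$ does not depend on $N$. Polynomials of bounded degree form a tame family. Sums, products and quotients of members of two tame families form tame families, because their jets are rational functions of the jets of the operands.

Let $\beta(\xi)=\exp(-1/(4-|\xi|^2))$ for $|\xi|<2$, and $\beta(\xi)=0$ otherwise. The functions $\lambda\beta((\xi-\xi_0)/\rho)$, with $\lambda,\rho>0$ and $\xi_0\in\R^\ell$, form a tame family. Indeed, each of their jets is either zero or a rational function of $\xi$, $\xi_0$, $\rho$ and the value at $\xi$.

\begin{proposition}\label{prop:tame}
Tame functions are dense in $C^\infty(M)$ for the Whitney $C^\infty$ topology. Moreover, there is $c_0$, depending only on $\ell$, such that every neighbourhood of $0$ contains an everywhere positive function which is tame with constant $c_0$.
\end{proposition}

\begin{proof}
We glue Taylor polynomials, as in Whitney's extension theorem \cite{W}. Let $\rho:M\to(0,1]$ be $\frac1{10}$-Lipschitz, with $\rho\leq\frac1{10}\operatorname{dist}(\cdot,\partial M)$. Such a function can be found below any given positive continuous function: if $\rho_0$ is positive and continuous, then $\inf_{\xi'}(\rho_0(\xi')+|\xi-\xi'|/10)$ is positive, $\frac1{10}$-Lipschitz and at most $\rho_0$.

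Choose a maximal family of disjoint open balls $B(\xi_i,\rho_i/4)$, where $\rho_i=\rho(\xi_i)$. By maximality, the balls $B(\xi_i,\rho_i)$ cover $M$. On $B(\xi_i,3\rho_i)$ we have $|\rho-\rho_i|\leq\frac3{10}\rho_i$. Comparing volumes, we see that the balls $B(\xi_i,2\rho_i)$ form a locally finite family and that no point lies in more than $L$ of them, where $L$ depends only on $\ell$. Put $\beta_i(\xi)=\beta((\xi-\xi_i)/\rho_i)$ and $\chi_i=\beta_i/\sum_j\beta_j$. The denominator is at least $e^{-1/3}$, so $|D^d\chi_i|\leq C_d\,\rho^{-d}$ with $C_d$ independent of $\rho$.

Let $v$ be smooth and let $k$ be finite. Let $P_i$ be the polynomial of degree at most $k$ which agrees with $v$ to order $k$ at $\xi_i$, and set $\tilde v=\sum_i\chi_iP_i$. At each point, the jets of $\tilde v$ are those of a quotient $\sum\beta_iP_i/\sum\beta_i$ with at most $L$ terms in each sum. Hence $\tilde v$ is tame. The formulas of Taylor and Leibniz, applied to $\tilde v-v=\sum_i\chi_i(P_i-v)$, give
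\[
|j^k(\tilde v-v)(\xi)|\leq C\rho(\xi)\sup_{B(\xi,3\rho(\xi))}|D^{k+1}v|,
\]
where $C$ depends only on $k$ and $\ell$. For suitable $\rho$ this is below any prescribed positive continuous function, which proves density.

For the second assertion fix one such covering and take $\sum_i\lambda_i\beta_i$, with $\lambda_i>0$ sufficiently small. Its tameness constant does not depend on the $\lambda_i$.
\end{proof}

\section{Finiteness of equilibria}
\label{sec:finite}

We begin with the main result.

\begin{theorem}\label{thm:main}
The set $\cF^\infty$ contains an open and dense subset of $(\cU^\infty)^m$. For each profile in this subset there is an integer $r$ such that every equilibrium of every $\omega\in\Omega$ has multiplicity at most $r^n$ and satisfies \eqref{eq:loj} with $F=z(\cdot,\omega)$.
\end{theorem}

\begin{proof}
Let $\cN\subset(\cV^\infty)^m$ be open and nonempty. By Lemmas~\ref{lem:compact} and~\ref{lem:isolated}, it suffices to find $r$ and a nonempty open set $\cN'\subset\cN$ such that $T^v(q,\omega)\notin\Sigma_r$ for all $v\in\cN'$ and all $(q,\omega)\in Q\times\Omega$.

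By Proposition~\ref{prop:tame}, $\cN$ contains a profile $\tilde v$ whose components are tame with a common constant $c\geq c_0$. Put
\[
r=m(2c+\ell).
\]
This fixes the space $E$, whose elements we also regard as functions on $M$. By the same proposition there is a positive function $\alpha$, tame with constant $c$, so small that $\tilde v+\alpha a\in\cN$ for all $a$ in the unit ball of $E^m$.

For $\xi=(q,p\cdot\omega_h)$ consider the data
\[
\sigma_h=\big(\xi,\ j^{r+1}\tilde v_h(\xi),\ j^{r+1}\alpha(\xi),\ \omega_h\big).
\]
By tameness these lie in a semialgebraic set $Y_h$ of dimension at most $2c+\ell$. We may assume that the third entry has positive constant term throughout $Y_h$. We have
\[
T_h^{\tilde v+\alpha a}(q,\omega)=\tau(\sigma_h,a_h)
\]
for a polynomial map $\tau$. This map expands $a_h$ at $\xi$, multiplies by the third entry and truncates, adds the second entry, and makes the linear change of variables determined by $\omega_h$. Each step is invertible. So $\tau(\sigma,\cdot)$ is an affine bijection of $E$ for every $\sigma\in Y_h$.

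Let $B$ be the set of $a\in E^m$ such that $(\tau(\sigma_h,a_h))_h\in\Sigma_r$ for some $\sigma\in\prod_hY_h$. It is the image of $\prod_hY_h\times\Sigma_r$ under a semialgebraic map. By Proposition~\ref{prop:codim},
\[
\dim B\leq m(2c+\ell)+\dim E^m-(n+r)<\dim E^m.
\]
Thus $B$ is nowhere dense. Choose nonempty open sets $A_h\subset E$ such that $\prod_hA_h$ lies in the unit ball and is disjoint from $B$.

For a smooth profile $v$ and $\xi\in M$, let $a^v_h(\xi)\in E$ be the polynomial which agrees with $(v_h-\tilde v_h)/\alpha$ to order $r+1$ at $\xi$. It depends continuously on $(\xi,j^{r+1}v_h(\xi))$. Therefore
\[
\cN'=\{v\in\cN:\ a^v_h(\xi)\in A_h\text{ for all $h$ and all $\xi\in M$}\}
\]
is Whitney open. It contains $\tilde v+\alpha a$ for every $a\in\prod_hA_h$.

Finally, let $v\in\cN'$ and $(q,\omega)\in Q\times\Omega$, and put $a_h=a_h^v(q,p\cdot\omega_h)$. Then $T^v(q,\omega)=T^{\tilde v+\alpha a}(q,\omega)$. Since $a\notin B$, this point is not in $\Sigma_r$.
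\end{proof}

On compact sets of endowments, finitely many derivatives suffice and the exponent is explicit.

\begin{theorem}\label{thm:finitek}
Let $\ell m+2\leq k\leq\infty$ and let $K\subset\Omega$ be compact. For an open and dense set of profiles in $(\cU^k)^m$, every equilibrium of every $\omega\in K$ satisfies \eqref{eq:loj} with $F=z(\cdot,\omega)$ and $r=\ell m+1$. Consequently $\cF^k$ is residual.
\end{theorem}

\begin{proof}
Let $\overline\Sigma$ be the closure of $\Sigma_r$ in $E^m_+$. It has codimension at least $n+r$. Consider the profiles $v$ for which $T^v(Q\times K)$ is disjoint from $\overline\Sigma$. They have the stated property by Lemma~\ref{lem:isolated}.

If $T^v(q,\omega)\in\overline\Sigma$ then $z(q,\omega)=0$. By Lemma~\ref{lem:compact}, the condition therefore needs to be checked only on a compact subset of $Q\times K$, which can be chosen locally independent of $v$. Hence it is an open condition.

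For density we may start from a smooth profile $v$. Choose a positive smooth function $\alpha$ such that $v+\alpha a$ lies in a given neighbourhood of $v$ for all $a$ in the unit ball of $E^m$. As above, the equation $T^{v+\alpha a}(q,\omega)=T$ determines $a$ as a smooth function of $(q,\omega,T)$. The unsuitable $a$ thus lie in a smooth image of $Q\times\Omega\times\overline\Sigma$. This set has dimension at most
\[
n+\ell m+\dim E^m-(n+r)<\dim E^m,
\]
so almost every $a$ in the ball is suitable. Exhausting $\Omega$ by a sequence of compact sets gives the last assertion.
\end{proof}

In the smooth case, it is enough for one consumer to be generic.

\begin{theorem}\label{thm:one}
Fix arbitrary $u_2,\dots,u_m\in\cU^\infty$. For each compact $K\subset\Omega$, the set of $u_1\in\cU^\infty$ for which all equilibria of all $\omega\in K$ have multiplicity at most $(\ell m+1)^n$ is open and dense. Consequently $(u_1,\dots,u_m)\in\cF^\infty$ for a residual set of $u_1$.
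\end{theorem}

\begin{proof}
The bound on the multiplicity is an open condition on a finite jet, so openness follows from Lemma~\ref{lem:compact}.

For density let $r=\ell m+1$ and write $T'=(T_2,\dots,T_m)$. By $C^1$ cell decomposition \cite[Ch.~7]{vdD}, $\Sigma_r$ is a finite union of sets
\[
\{(\psi(T',s),T'):\ T'\in C,\ s\in(0,1)^d\}.
\]
Here $C$ is a $C^1$ submanifold, $\psi$ is of class $C^1$, and $d$ is the dimension of the slices of the cell. By Proposition~\ref{prop:codim}, $d\leq\dim E-n-r$.

Replace $v_1$ by $v_1+\alpha a_1$, with $\alpha$ as in the previous proof. This does not change $T'(q,\omega)$. The $a_1$ for which the new profile meets a given cell form a locally Lipschitz image of
\[
\{(q,\omega):T'(q,\omega)\in C\}\times(0,1)^d\subset\R^{n+\ell m+d}.
\]
Since $n+\ell m+d<\dim E$, they form a null set. Lemma~\ref{lem:isolated} applies to every $a_1$ outside these finitely many null sets.
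\end{proof}

We now turn to the setting of \cite{CG}. Let $\cZ^*$ be the set of AEDs $z:Q\to\R^n$ of economies with any finite number of consumers and utilities in $\cU^\infty$. The normalisation in \cite{CG} differs from ours by a diffeomorphism of the price space and a smooth field of invertible matrices. These affect neither the Whitney topologies nor multiplicities.

Let $\cZ^*_{\mathrm{crit}}$ consist of the AEDs with an equilibrium at which the Jacobian is singular. Maps with only regular zeros are dense, so no nonempty subset of $\cZ^*_{\mathrm{crit}}$ is open in the space of proper maps. We therefore use relative topologies. More generally, for $s\geq0$ and any set $\cS\subset Q\times\cP_s$, let $\cZ^*_\cS$ consist of the $z\in\cZ^*$ having an equilibrium $q$ with $(q,j^sz(q))\in\cS$. Since equilibria always exist, $\cZ^*$ is of this form with $s=0$. So is $\cZ^*_{\mathrm{crit}}$, with $s=1$. For $s=0$ the next result is a form of the classical genericity of regular economies \cite{MC}.

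\begin{theorem}\label{thm:AED}
Let $N=(s+1)^n$ and $N\leq k\leq\infty$. In the relative Whitney $C^k$ topology, the AEDs whose equilibria all have multiplicity at most $N$ are open and dense in $\cZ^*_\cS$. In particular, finiteness of equilibria holds on an open and dense subset of $\cZ^*$ for $k\geq1$, and of $\cZ^*_{\mathrm{crit}}$ for $k\geq2^n$.
\end{theorem}

\begin{proof}
The condition says that $j^Nz$ takes all its values in an open set, so it is open. It implies finiteness by Lemma~\ref{lem:compact}, whose proof holds for any number of consumers.

For density, take an economy with an equilibrium $q^0$ such that $(q^0,j^sz(q^0))\in\cS$. We make two small compactly supported changes to $v_1$. Each changes $z$ only on a fixed compact set of prices, and by an arbitrarily small amount in the Whitney topology.

First add $\chi\,V(q-q^0)$, where $\chi$ is a cut-off function equal to $1$ near $(q^0,p^0\cdot\omega_1)$ and $V$ is a homogeneous polynomial of degree $s+2$. By \eqref{eq:pert}, $j^sz(q^0)$ does not change. Apply Lemma~\ref{lem:gradient} with both indices equal to $s+1$. It gives arbitrarily small $V$ for which the new $j^{s+1}z(q^0)$ is not degenerate. Then $q^0$ is isolated and has multiplicity at most $N$.

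The remaining equilibria now form a compact set $C$. Add $\chi'\,a\cdot q$ with $a\in\R^n$, where the cut-off function $\chi'$ is $1$ near $\{(q,p\cdot\omega_1):q\in C\}$ and $0$ near $(q^0,p^0\cdot\omega_1)$. For small $a$, every equilibrium other than $q^0$ lies in the region where $\chi'$ is locally $1$. There the equilibrium equation is $\Lambda_1z=a$, by \eqref{eq:pert}. By Sard's theorem we can take $a$ to be a regular value of $\Lambda_1z$, and then all these equilibria have multiplicity $1$.
\end{proof}

\section{Limits to finiteness}
\label{sec:limits}

In this section we show that the differentiability required in Theorems~\ref{thm:main} and~\ref{thm:finitek} cannot be reduced. Our examples use consumers whose indirect utility is locally of the Gorman form $e^{-\kappa(q)}(w-b(q))$, up to an increasing transformation.

\begin{lemma}\label{lem:realise}
Let $\kappa$ and $b$ be smooth near $q^0\in Q$. Suppose that $D^2b(q^0)$ is negative definite and that $x^0=(\nabla b(q^0),\,b(q^0)-q^0\cdot\nabla b(q^0))\gg0$. Then there is $u\in\cU^\infty$ whose demand near $(q^0,b(q^0))$ is given by
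\[
\bar f(q,w)=\nabla b(q)+(w-b(q))\nabla\kappa(q).
\]
\end{lemma}

\begin{proof}
Let $I(q,U)=b(q)+e^{\kappa(q)}U$. Near $(q^0,0)$, solve $\bar x=\nabla_qI(q,U)$ for $q$ and put $G(\bar x,U)=I(q,U)-q\cdot\bar x$. Then $\nabla_{\bar x}G=-q$ and $\partial_UG=e^\kappa$, and $D^2_{\bar x}G=-(D_q^2I)^{-1}$ is positive definite. The equation $x_\ell=G(\bar x,\tilde u(x))$ thus defines near $x^0$ a function $\tilde u$ which satisfies (U1) and (U2), with $D\tilde u=e^{-\kappa}(q,1)$. Its first order conditions are solved by the stated demand. Replacing $\tilde u$ by $-e^{-\lambda\tilde u}$ with $\lambda$ large, we may assume that $D^2\tilde u(x^0)$ is negative definite.

For small $\epsilon>0$ there are a constant $C$, a vector $g\gg0$ and a positive definite matrix $A$ such that, for every $\delta>0$,
\[
u'(x)=C+\epsilon\sum_j\log x_j+g\cdot x+\delta-\sqrt{\delta^2+\delta\,(x-x^0)^TA(x-x^0)}
\]
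has the same $2$-jet as $\tilde u$ at $x^0$. The square root is convex and its gradient is bounded by $\sqrt{\delta\|A\|}$. Hence $u'\in\cU^\infty$ for small $\delta$. If $\chi$ is a cut-off function equal to $1$ near $0$, then $u'+\chi((x-x^0)/\rho)(\tilde u-u')$ tends to $u'$ in $C^2$ as $\rho\to0$. For small $\rho$ it lies in $\cU^\infty$, and it equals $\tilde u$ near $x^0$.
\end{proof}

From now on $q^0=\one$ and $y=q-q^0=(t,\eta)\in\R\times\R^{n-1}$. We regard functions of $q$ as functions of $y$. Vectors in $\R^n$ are split in the same way, as $z=(z^1,\hat z)$, and $\mathbf e=(1,0)$. If $\ell=2$, the second components are absent.

Suppose that $W(0)=0$, that $D^2W(0)$ is positive definite, and that $\mu$ is a smooth function of $t$. Apply the lemma with $b=p\cdot\omega_h^0-W$ and $\kappa=\int_0^t\mu$. Provided that the bundle $x^0$ is positive, we obtain a consumer whose excess demand at the endowment $\omega^0_h+\nu_h$ is, for small $y$ and $\nu_h$,
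\begin{equation}\label{eq:gorman}
-\nabla W+\mu(t)\,(W+p\cdot\nu_h)\,\mathbf e-\bar\nu_h.
\end{equation}

\begin{theorem}\label{thm:notopen}
Let $2\leq k<\infty$. There is a nonempty open set $\cO\subset(\cU^k)^m$ in which the profiles having a segment of equilibria at some strictly positive endowment are dense.
\end{theorem}

\begin{proof}
Let $\Gamma_\delta$ be the segment of prices given by $|t|\leq\delta$ and $\eta=0$.

\emph{Step 1: an economy with a segment of equilibria.} Let $u^c(x)=\sum_j\theta(x_j)$, where $\theta$ is smooth, $\theta'>0>\theta''$, $\theta(0^+)=-\infty$, and $\theta(s)=-e^{-s}$ for $s\geq1$. Denote its demand by $f^c$ and its indirect utility by $v^c$. Give consumers $2,\dots,m$ this utility and the endowment $\omega^0_h=3\cdot\one+(1,0,\dots,0,-1)$. At $q^0$ each of them demands $3\cdot\one$. So their total excess demand $g$ has $g^1(0)\neq0$.

For a constant $\mu$, let $A$ solve $A'=\mu A+g^1(t,0)$ with $A(0)=0$, and put
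\[
W=A(t)+\hat g(t,0)\cdot\eta+\tfrac12|\eta|^2.
\]
Since $A''(0)=\mu g^1(0)+\partial_tg^1(0)$, we can choose $\mu$ so that $D^2W(0)$ is positive definite. Let consumer $1$ be given by \eqref{eq:gorman}, with $\omega_1^0$ a large multiple of $\one$. On $\eta=0$ this consumer's excess demand at $\omega_1^0$ is $-g$. We obtain a profile $v^0$ for which $z(\cdot,\omega^0)=0$ on $\Gamma_{16\delta}$, for all small $\delta$.

\emph{Step 2: restoring a segment.} For a $C^{k-1}$ map $F:[-4\rho,4\rho]\to\R^n$ and $|y|\leq2\rho$, put
\[
V(y)=\int_0^tF^1(s)\,ds+\sum_{j=2}^n\int_t^{t+y_j}F^j(s)\,ds.
\]
Then $\nabla V(t,0)=F(t)$ and $\|V\|_{C^k}\leq\mathrm{const}\,\|F\|_{C^{k-1}}$. Given an economy and a consumer $h$, take for $F$ the restriction of $\Lambda_hz$ to $\Gamma_{4\rho}$. Let $\chi$ be a cut-off function supported in $|y|<2\rho$ and equal to $1$ near $\{(q,p\cdot\omega_h):q\in\Gamma_\rho\}$. By \eqref{eq:pert}, adding $\chi V$ to $v_h$ makes $z$ vanish on $\Gamma_\rho$. This change is $C^k$-small when $F$ is $C^{k-1}$-small.

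\emph{Step 3: the second consumer.} Let $C\subset M$ be a closed ball about $(q^0,3\ell)$ such that $f^c(C)$ has diameter less than $1$. Fix $\delta$ so small that $(q,p\cdot\omega_2^0)$ is interior to $C$ for $q\in\Gamma_{16\delta}$. For integers $i\geq1$ let $S_i(q,w)=(q,w+i\,p\cdot\one)$. On $C$ we have
\[
f^c\circ S_i=f^c+i\one,\qquad v^c\circ S_i=e^{-i}v^c.
\]
The sets $S_i(C)$ are disjoint and form a locally finite family.

Let $\mathcal B$ be a small ball about $0$ in the separable Banach space of $C^k$ functions supported in $C$. Choose a sequence $\phi_i\in\mathcal B$ having every element of $\mathcal B$ as a limit point, and put
\[
v^*=v^c+\sum_ie^{-i}\phi_i\circ S_i^{-1}.
\]
We check that $v^*\in\cV^k$. By Lemma~\ref{lem:dual}, $v^c+\phi_i$ is the indirect utility of some $u^c+\psi_i$ with $|\psi_i|\leq1$. Demand is unchanged outside $C$, so $\psi_i$ is supported in $f^c(C)$. The function $u^c+\sum_ie^{-i}\psi_i(\cdot-i\one)$ satisfies (U1) and (U2), since these conditions are local. It satisfies (U3), since it tends to $-\infty$ at every boundary point of $X$. The first order conditions show that its indirect utility is $v^*$.

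\emph{Step 4: the open set.} Let $\cO$ consist of the profiles such that $v_h$ lies in a small open neighbourhood of $v_h^0$ for $h\neq2$, and
\[
\|e^i(v_2-v^*)\circ S_i\|_{C^k(C)}<1/i\quad\text{for all }i.
\]
This set is nonempty, and it is Whitney open by local finiteness.

Let $v\in\cO$. Apply Step 2 to the profile $(v_1,v^c,v_3,\dots,v_m)$ and the endowment $\omega^0$, with $h=2$, $\rho=4\delta$ and a fixed $\chi$ supported in $C$. If the neighbourhoods of the $v^0_h$ are small enough, it gives $\phi\in\mathcal B$ such that $\Gamma_{4\delta}$ consists of equilibria for $(v_1,v^c+\phi,v_3,\dots,v_m)$.

Along a subsequence, $e^iv_2\circ S_i\to v^c+\phi$ in $C^k(C)$. Let $\omega^i$ be obtained from $\omega^0$ by adding $i\one$ to the endowment of consumer $2$. The term in \eqref{eq:z} given by $v_2$ and $\omega_2^i$ equals the term given by $e^iv_2\circ S_i$ and $\omega_2^0$. For the profile $v$ it follows that, along the subsequence, $z(\cdot,\omega^i)\to0$ in $C^{k-1}(\Gamma_{4\delta})$. Now apply Step 2 with $h=1$ and $\rho=\delta$. It gives an arbitrarily small change of $v_1$, with support in a fixed compact set, after which $\Gamma_\delta$ consists of equilibria of some $\omega^i$.
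\end{proof}

\begin{theorem}\label{thm:notresidual}
Let $2\leq k\leq\ell m+1$. There are a nonempty open set $\cO\subset(\cU^k)^m$ and a compact set $K$ of strictly positive endowments with the following property. For a residual set of profiles in $\cO$, some $\omega\in K$ has infinitely many equilibria.
\end{theorem}

\begin{proof}
Put $r=k-1$, so that $1\leq r\leq\ell m$.

\emph{Step 1: an economy in which all $\ell m$ endowment coordinates act independently.} Let $\omega_h^0=\one$ for all $h$. Put
\[
c(t)=\tfrac14(t^2,\dots,t^n),\qquad S=\tfrac12t^2+\tfrac12|\eta-c(t)|^2,
\]
\[
\mu_1=1+t^\ell,\qquad\mu_2=-1+t^\ell,\qquad\mu_h=t^{(h-1)\ell}\quad(h\geq3).
\]
Let $W_h=|y|^2/(8m)$ for $h\geq3$. Since $\mu_1-\mu_2=2$, the equations
\[
\sum_hW_h=S,\qquad\sum_h\mu_hW_h=\partial_tS
\]
determine polynomials $W_1$ and $W_2$. They satisfy
\[
2W_{1,2}=\Big(\frac12-\frac{m-2}{8m}\Big)|y|^2\pm\Big(t-\frac12ty_2\Big)+O(|y|^3),
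\]
where the term in $y_2$ is absent if $n=1$. Thus every $W_h$ vanishes at $0$ and has positive definite Hessian there. The bundles $x^0$ of Lemma~\ref{lem:realise} have coordinates in $\{\frac12,1,\frac32\}$. So there is a smooth profile $v^0$ whose excess demands are given by \eqref{eq:gorman} with $W=W_h$ and $\mu=\mu_h$. Summing over $h$, we get
\begin{equation}\label{eq:model}
z^1=\sum_h\big(\mu_h(t)\,p\cdot\nu_h-\nu_{h1}\big),\qquad
\hat z=c(t)-\eta-\sum_h(\nu_{h2},\dots,\nu_{hn}).
\end{equation}

Along the curve $\eta=c(t)$, the prices $p_1,\dots,p_\ell$ form a basis of the polynomials in $t$ of degree less than $\ell$. The derivatives of $z^1$ with respect to the $\nu_{hj}$ are $\mu_hp_1-1$ for $j=1$ and $\mu_hp_j$ for $j>1$. Subtracting those for $h=2$ from those for $h=1$ gives $2p_j$. Their span therefore contains the constants, and hence every $\mu_hp_j$. It follows that they span the polynomials of degree less than $\ell m$.

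\emph{Step 2: reduction to one equation.} By the implicit function theorem there are an open neighbourhood $\cN_0$ of $v^0$ in $(\cV^k)^m$, a compact interval $I$ about $0$ and a closed ball $K$ about $\omega^0$ with the following property. For $v\in\cN_0$ and $(t,\omega)\in I\times K$, the equation $\hat z=0$ has a unique solution $\eta^v(t,\omega)$ in a fixed small ball, and $\eta^v$ depends continuously on $v$ in $C^r(I\times K)$. Put
\[
\varphi^v(t,\omega)=(\Lambda_1z^1)(t,\eta^v(t,\omega),\omega),\qquad
\Theta^v=(\varphi^v,\partial_t\varphi^v,\dots,\partial_t^r\varphi^v).
\]
Distinct zeros of $\varphi^v(\cdot,\omega)$ give distinct equilibria of $\omega$. The map $\Theta^v$ is continuous and depends continuously on $v$ in the uniform norm.

By \eqref{eq:model}, $z^1$ vanishes identically in $y$ at $(v^0,\omega^0)$. So the $\omega$-derivatives of $\varphi^{v^0}$ at $\omega^0$ are $\Lambda_1$ times the derivatives found in Step 1. Since $r\leq\ell m$,
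\begin{equation}\label{eq:rank}
\operatorname{rank}D_\omega(\varphi^v,\partial_t\varphi^v,\dots,\partial_t^{r-1}\varphi^v)=r
\end{equation}
for $v=v^0$ at $(0,\omega^0)$. Only derivatives of order at most $r$ are involved. After shrinking $\cN_0$, $I$ and $K$, we may therefore assume that \eqref{eq:rank} holds on $I\times K$ for all $v\in\cN_0$.

Fix a cut-off function $\chi$ on $M$ equal to $1$ near all the points $(q,p\cdot\omega_1)$ that occur above. By \eqref{eq:pert}, adding $\chi\,a(t)$ to $v_1$ leaves $\eta^v$ unchanged and replaces $\varphi^v$ by $\varphi^v-a'(t)$.

\emph{Step 3: splitting off one equilibrium.} By a box we mean a subset of $I\times K$ which is the product of a compact interval and a closed ball, both with nonempty interior. Let $\cN\subset\cN_0$ be open. Suppose that, for some smooth $v\in\cN$, the map $\Theta^v$ vanishes at an interior point $(t_*,\omega_*)$ of a box $I'\times K'$. We claim that there are a nonempty open set $\cN'\subset\cN$, a box $I''\times K''\subset I'\times K'$ and an interval $J\subset I'\setminus I''$ such that, for all $v'\in\cN'$,
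\begin{itemize}
\item[(i)] $\Theta^{v'}$ vanishes at an interior point of $I''\times K''$;
\item[(ii)] $\varphi^{v'}(\cdot,\omega)$ has a zero in $J$ for every $\omega\in K''$.
\end{itemize}

The smooth function $\varphi^v(\cdot,\omega_*)$ is $O(|t-t_*|^{r+1})$. Cutting it off at scale $\delta$ makes it vanish near $t_*$ and changes it by $O(\delta)$ in $C^r$. Next add a small multiple of a suitable function supported where it now vanishes. We obtain a smooth function $\psi$, arbitrarily $C^r$-close to $\varphi^v(\cdot,\omega_*)$, with two properties. It equals $\epsilon(t-t_*)^{r+1}$ near $t_*$, for some $\epsilon\neq0$. It has opposite signs at the ends of a compact interval $J\subset I'\setminus\{t_*\}$. Taking $a'=\varphi^v(\cdot,\omega_*)-\psi$ and $a(t_*)=0$ in Step 2 gives a smooth $\tilde v\in\cN$ with $\varphi^{\tilde v}(\cdot,\omega_*)=\psi$.

At $(t_*,\omega_*)$ we have $\Theta^{\tilde v}=0$ and $\partial_t\Theta^{\tilde v}=(0,\dots,0,(r+1)!\,\epsilon)$. Together with \eqref{eq:rank}, this shows that $\Theta^{\tilde v}$ is a submersion there. Choose a box $I''\times K''\subset I'\times K'$ about this point, so small that $I''$ misses $J$ and the signs at the ends of $J$ persist for $\omega\in K''$. Its interior contains an $(r+1)$-disc which $\Theta^{\tilde v}$ maps diffeomorphically onto a ball about $0$. By degree theory, every uniformly close continuous map has a zero on that disc. Hence (i) and (ii) hold in a neighbourhood of $\tilde v$.

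\emph{Step 4: iteration.} Step 3 applies to $v^0$ at $(0,\omega^0)$. Let $\cO$ be the resulting open set and $I_0\times K_0$ the resulting box. We use the Banach--Mazur game on $\cO$, in which two players alternately choose nested nonempty open sets. If the second player can force the intersection of these sets to lie in a given set, then that set is residual \cite[Theorem~8.33]{K}.

Each set chosen by the first player contains a smooth profile. By (i), this profile satisfies the hypothesis of Step 3 for the current box. The second player answers with the open set given by Step 3. This produces nested boxes $I_i\times K_i$ and pairwise disjoint intervals $J_i\subset I_{i-1}\setminus I_i$. Take $\omega\in\bigcap_iK_i$. By (ii), for any profile $v$ lying in all the chosen sets, $\varphi^v(\cdot,\omega)$ has a zero in every $J_i$. So $\omega$ has infinitely many equilibria.
\end{proof}

\begin{remark}
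The exponent $\ell m+1$ in Theorem~\ref{thm:finitek} cannot be lowered. Take the set $\cO$ just constructed for $k=\ell m+1$. For any larger $k'$ it meets $(\cU^{k'})^m$ in a nonempty open set. By (i), each profile in that set has an endowment in $K$ with an equilibrium $q$ such that $|z(q',\omega)|=O(|q'-q|^{\ell m+1})$ as $q'\to q$ along a curve.
\end{remark}

\begin{corollary}\label{cor:all}
Let $\ell,m\geq2$ and $2\leq k\leq\infty$. The set $\cF^k$ is residual in $(\cU^k)^m$ if and only if $k\geq\ell m+2$. It contains an open and dense set if and only if $k=\infty$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:finitek} and~\ref{thm:notresidual}, since $(\cU^k)^m$ is a Baire space. The second follows from Theorems~\ref{thm:main} and~\ref{thm:notopen}.
\end{proof}

\section{Final remarks}

For an open and dense set of smooth preferences, finiteness of equilibria needs no exceptional set of endowments. Smoothness has a specific role here. A Whitney $C^\infty$ neighbourhood constrains only finitely many derivatives, and the proof of Theorem~\ref{thm:main} uses the higher ones to make finiteness robust. For finite $k$ there are no such derivatives to spare.

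Two questions remain. Theorem~\ref{thm:AED} makes it unnecessary, for the purpose of generic finiteness, to know whether $\cZ^*$ is open in the space of proper maps, but we do not answer that question of \cite{CG}. Also, the example of Theorem~\ref{thm:notopen} uses unbounded total resources. We do not know whether, for large finite $k$, finiteness at all redistributions of a fixed total endowment holds on an open and dense set of profiles.

\begin{thebibliography}{99}

\bibitem{Allen} Allen, B. (1984): On the finiteness of the equilibrium price set, CARESS Working Paper 85--03, University of Pennsylvania.

\bibitem{AGV} Arnold, V.I., S.M. Gusein-Zade and A.N. Varchenko (1985): {\em Singularities of Differentiable Maps}, Vol.~I, Birkh\"auser.

\bibitem{BCR} Bochnak, J., M. Coste and M.-F. Roy (1998): {\em Real Algebraic Geometry}, Springer.

\bibitem{CDG13} Castro, S.B.S.D., S. Dakhlia and P.B. Gothen (2013): From singularity theory to finiteness of Walrasian equilibria, {\em Mathematical Social Sciences} 66, 169--175.

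\bibitem{CG} Castro, S.B.S.D. and P.B. Gothen (2025): Walrasian equilibria are almost always finite in number, arXiv:2510.25738.

\bibitem{CE} Chiappori, P.A. and I. Ekeland (2004): Individual excess demands, {\em Journal of Mathematical Economics} 40, 41--57.

\bibitem{D70} Debreu, G. (1970): Economies with a finite set of equilibria, {\em Econometrica} 38, 387--392.

\bibitem{D72} Debreu, G. (1972): Smooth preferences, {\em Econometrica} 40, 603--615.

\bibitem{vdD} van den Dries, L. (1998): {\em Tame Topology and O-minimal Structures}, Cambridge University Press.

\bibitem{H} Hirsch, M.W. (1976): {\em Differential Topology}, Springer.

\bibitem{K} Kechris, A.S. (1995): {\em Classical Descriptive Set Theory}, Springer.

\bibitem{Kuo} Kuo, T.-C. (1969): On $C^0$-sufficiency of jets of potential functions, {\em Topology} 8, 167--171.

\bibitem{MC} Mas-Colell, A. (1985): {\em The Theory of General Economic Equilibrium: A Differentiable Approach}, Cambridge University Press.

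\bibitem{MN} Mas-Colell, A. and J.H. Nachbar (1991): On the finiteness of the number of critical equilibria, with an application to random selections, {\em Journal of Mathematical Economics} 20, 397--409.

\bibitem{Mather} Mather, J.N. (1969): Stability of $C^\infty$ mappings II: Infinitesimal stability implies stability, {\em Annals of Mathematics} 89, 254--291.

\bibitem{T} Tougeron, J.-C. (1972): {\em Id\'eaux de fonctions diff\'erentiables}, Springer.

\bibitem{W} Whitney, H. (1934): Analytic extensions of differentiable functions defined in closed sets, {\em Transactions of the American Mathematical Society} 36, 63--89.

\end{thebibliography}

\end{document}
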